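# ON THE NON-CONVERGENCE OF THE FLETCHER-REEVES METHOD WITHOUT RESTART

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A polynomial in four variables and a starting point are constructed for which the Fletcher-Reeves conjugate gradient method, used without restart, generates a bounded sequence that does not converge. Every line search is exact, in the sense that it stops at the first local minimizer along the search direction. The gradients and the steps tend to zero, and the accumulation points fill a segment. With exact line searches and periodic restart, by contrast, bounded iterates converge for every polynomial. This remains true if the gaps between restarts grow more slowly than every power of the iteration count.

## 1. Introduction

Meyer [11] gave conditions under which the entire sequence generated by a "restart" algorithm converges. Two of them are that the restarts be periodic and that each level of the objective contain only finitely many fixed-points. Using specially constructed mappings, he showed that unbounded gaps between restarts may produce a continuum of accumulation points.

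For many algorithms the finiteness assumption is now known to be unnecessary when the objective is a polynomial. The Łojasiewicz inequality forces bounded iterates to converge for line search methods with an angle condition (Absil, Mahony and Andrews [1]), for splitting methods (Attouch, Bolte and Svaiter [3]), and for methods with constant momentum (Josz, Lai and Li [8]). It is therefore natural to ask whether restart is also unnecessary for such objectives.

The Fletcher-Reeves method [7] is the natural test case. Zoutendijk [15] proved that, even without restart, its bounded sequences have a stationary accumulation point, and Al-Baali [2] extended this to inexact searches. In the counterexamples of Powell [14] for the Polak-Ribière method, of Dai [5] for the BFGS method on a polynomial, and of Liu et al. [9] for the Davidon-Fletcher-Powell method, the gradients stay away from zero, which Zoutendijk's theorem excludes here. The examples of Bolte and Pauwels [4] have vanishing gradients, but they are built by smooth interpolation and are not polynomials. To our knowledge, it has not been known whether bounded Fletcher-Reeves iterates with exact line searches must converge on a polynomial.

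We shall show that they need not. (Our line searches find the first local minimizer on the ray, not necessarily the global one. The starting point is special, and the polynomial has high degree. It is bounded below, but its level sets are not compact.) The results are stated in Section 2, and the example is constructed in Sections 3 to 6.

## 2. Convergence With and Without Restart

Let $p_k$ denote the iterates and let $g_k=\nabla f(p_k)$. The search direction is $d_k=-g_k$ if $k=0$ or if a restart is made at $k$. Otherwise it is
$$d_k=-g_k+\frac{|g_k|^2}{|g_{k-1}|^2}\,d_{k-1}.$$
The line search will be called *exact* if $p_{k+1}$ is the first point of the ray from $p_k$ along $d_k$ at which the directional derivative vanishes. We consider only infinite sequences, so that $g_k\ne0$.

Put $u_k=d_k/|g_k|^2$. The method becomes
$$u_k=u_{k-1}-g_k/|g_k|^2,\qquad p_{k+1}=p_k+t_ku_k,\qquad g_{k+1}\cdot u_k=0, \tag{2.1}$$
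where $u_{k-1}$ is replaced by $0$ at $k=0$ and at restarts. Hence
$$g_k\cdot u_k=-1,\qquad |u_k|^2=|u_{k-1}|^2+|g_k|^{-2}. \tag{2.2}$$
These identities underlie Zoutendijk's theorem. Combined with the argument of [1], they give the following result, which we include for comparison.

**Theorem 2.1:** Let $f$ be a polynomial, let the line searches be exact, and let $\{p_k\}$ be bounded. Let $n_k$ be the number of indices from the last restart up to $k$, inclusive. If $n_k=O(k^\alpha)$ for every $\alpha>0$, then $\sum|p_{k+1}-p_k|<\infty$ and $\{p_k\}$ converges to a stationary point.

**Proof:** Let $e_k=f(p_k)-\lim_j f(p_j)$. Since $f$ is monotone along each step, Markov's inequality for polynomials gives $t_k\le C(e_k-e_{k+1})$. Also $1=(g_{k+1}-g_k)\cdot u_k\le Ct_k|u_k|^2$. The Łojasiewicz inequality [10] gives $|g_k|\ge ce_k^\theta$ for some $c>0$ and $\theta\in(0,1)$. By (2.2), therefore, $|u_k|^2\le Cn_ke_k^{-2\theta}$.

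It follows that $e_k-e_{k+1}\ge ce_k^2/\sqrt k$, so $e_k=O(k^{-1/2})$ and $n_k\le Ce_k^{\theta-1}$. Thus
$$|p_{k+1}-p_k|\le C(e_k-e_{k+1})\,e_k^{-(1+\theta)/2},$$
which is summable. If the limit were not stationary, we would have $|u_k|^2=O(k)$ and $\sum t_k=\infty$, a contradiction. ∎

Our main result is that some restart is needed.

**Theorem 2.2:** There exist a polynomial $f$ on $\mathbb R^4$, bounded below, and a point $p_0$ for which the Fletcher-Reeves method with exact line searches and no restart generates an infinite bounded sequence with the following properties:

(1) each $p_{k+1}$ is the first local minimizer of $f$ on the search ray, and is nondegenerate;

(2) $g_k\to0$ and $p_{k+1}-p_k\to0$;

(3) the accumulation points of $\{p_k\}$ form a segment of length at least $1$.

The idea is as follows. The iterates travel round a small square of half-width $s$, on which $f$ is about $s^m$. Each corner is turned by many very short steps of the kind observed by Powell [13], and these increase $|u|$, much as a moving wall does in Fermi acceleration. Each edge is crossed in a single step, along which $f$ may fall very little. As a result $|u|$ can grow faster than $1/f$, and a very weak coupling then suffices to move a fourth variable through a distance of order one. By varying the fall on the edges we keep that variable oscillating, as one pumps a swing.

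## 3. The Polynomial and its "Slow" Variables

Let $l$ be a large integer, and put
$$D=6l-4,\qquad m=13l,\qquad U(\zeta)=-\tfrac12(1-\zeta^2)^2 .$$
The next two lemmas are proved in the Appendix. The first will describe $f$ along an edge.

**Lemma 3.1:** For large $l$ there is an even concave polynomial $a$ of degree $D$, with $a(1)=0$, $a'(1)=-1$ and $a''(1)<0$, that has the following property. Let $\rho\ge1/(5m)$ and
$$\Phi(t,\omega)=\rho+\partial_t\big[a(t)\,(1-\rho+\omega(1+t))\big].$$
Then at $\omega=\rho-\frac12$ we have $\Phi>0$ for $-1\le t<1$, while $\Phi=0$, $\Phi_t<0$ and $\Phi_\omega=-2$ for $t=1$.

The second will describe the oscillation. For $\Sigma=(\zeta,v,W)$ let
$$B(\Sigma,\rho)=\big(v,\ -m\rho v-WU'(\zeta),\ (1-(2m+1)\rho)W\big).$$

**Lemma 3.2:** There are $\varepsilon_0>0$ and compact sets $K\subset K'\subset\{|\zeta|<1,\ W>0\}$, where $K$ has interior points, such that to each $\Sigma_0\in K$ there correspond $T\ge\varepsilon_0$ and a step function $\rho^*:[0,T]\to[1/(4m),2]$ with the following property. Suppose that $0<\tau_j\le\varepsilon_0$ and
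$$\big|\Sigma_{j+1}-\Sigma_j-\tau_jB\big(\Sigma_j,\rho^*(\tau_0+\dots+\tau_{j-1})\big)\big|\le\varepsilon_0\tau_j \tag{3.1}$$
for $0\le j<n$, where $\tau_0+\dots+\tau_{n-2}<T$. Then $\Sigma_0,\dots,\Sigma_n\in K'$. If also $\tau_0+\dots+\tau_{n-1}\ge T$, then $\Sigma_n\in K$, and $\zeta$ has taken a value above $\frac12$ and a value below $-\frac12$.

Write points of $\mathbb R^4$ as $p=(X,Y,Z,\zeta)$. For a small constant $\varepsilon>0$, put $s=\sqrt\varepsilon\,Z$, and similarly $u_s=\sqrt\varepsilon\,u_Z$ for a vector $u$. Define
$$F(s,\zeta)=s^m\big(1+sU(\zeta)\big),\qquad f_0=F(s,\zeta)-s^{2D}a(X/s)\,a(Y/s).$$
Then $f_0$ is a polynomial, invariant under the quarter turn $(X,Y)\mapsto(-Y,X)$. We take $f=f_0+R$, where $R$ is any polynomial satisfying
$$|\partial^\alpha R|\le s^{4m}\quad(|\alpha|\le3)\qquad\text{on }\ \mathcal D=\{0\le s\le1,\ |X|,|Y|\le2s,\ |\zeta|\le1\}. \tag{3.2}$$
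(The term $R$ will serve only to start the iteration and to bound $f$ below.)

A *state* is a pair $(p,u)$ with $\nabla f(p)\cdot u=0$. An iteration (2.1) takes the state $(p_k,u_{k-1})$ to $(p_{k+1},u_k)$ by a change of direction followed by a line search. The *slow variables* of a state are
$$\Sigma=(\zeta,v,W),\qquad v=ms^mu_\zeta,\qquad W=ms^{2m+1}|u|^2 .$$

Given reference values $s_0,\zeta_0,\Omega$ of $s,\zeta,|u|$, put
$$G=F_s(s_0,\zeta_0),\qquad \mu=F_\zeta(s_0,\zeta_0)/G,\qquad h=\frac1{G\Omega},\qquad \delta=Gs_0^{1-2D}.$$
The eight *scaled coordinates* of $(p,u)$ are $s/s_0$, $\zeta$, $u_\zeta/\Omega$ and
$$x=\frac{s-X}{\delta s_0},\quad y=\frac{s-Y}{\delta s_0},\quad P=\frac{u_X-u_s}{\Omega},\quad q=\frac{u_s-u_Y}{\Omega},\quad w=\frac{u_s+\mu u_\zeta}{\Omega}.$$

Let $J\subset(0,\infty)$ be the compact interval to be fixed in Lemma 4.1. An *arc* consists of reference values and a $C^1$ family of states, indexed by $\kappa\in J$, such that

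(a) $x=2\kappa/h$, $\ |y|<1$, $\ P>0$ and $|w|<3h$;

(b) the quantities $q$, $\ s/s_0-1$, $\ \zeta-\zeta_0$, $\ |u|/\Omega-1$, and the $\kappa$-derivatives of all scaled coordinates except $x$, are less than $\sqrt\delta$ in absolute value.

The slow variables of an arc are those at the midpoint of $J$.

In Sections 4 and 5 we are given an arc with $\Sigma\in K'$ and $s_0$ sufficiently small. The symbols $O$, $o$ and $\asymp$ refer to $s_0\to0$ with $l$ and $\varepsilon$ fixed. They are uniform over such arcs and over all $R$ satisfying (3.2). From the definitions,
$$h\asymp s_0^{3/2},\quad \delta\asymp s_0^{\,l+8},\quad \mu=O(s_0^2),\quad u_\zeta/\Omega=O(h/s_0),\quad u_s/\Omega=w+o(h),\quad P=1+o(1). \tag{3.3}$$

A term will be called *negligible* if it is $O(\sqrt\delta\,h^{-C})$. Here and below, exponents $C$ are absolute constants, because they arise from a fixed number of rational operations. We fix $l$ so large that Lemma 3.1 holds and every negligible term that occurs is $O(h^{10})$. Then $K$, $K'$ and $\varepsilon_0$ are fixed, then $\varepsilon$, and last the upper bound on $s_0$.

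## 4. Turning a Corner

The second term of $f_0$ is $-(s-X)(s-Y)$ times a homogeneous polynomial that equals $s^{2D-2}$ when $X=Y=s$. Consider the region
$$|x|,|y|\le h^{-3},\qquad |s/s_0-1|,\ |\zeta-\zeta_0|\le2\sqrt\delta,\qquad |u|\le2\Omega. \tag{4.1}$$
Put $\gamma=1-x-y$ and $\Gamma=x^2+y^2+\varepsilon\gamma^2+\mu^2$. Up to negligible errors, we have there
$$(f_X,f_Y,f_s,f_\zeta)/G=(y,x,\gamma,\mu),\qquad |\nabla f|^2/G^2=\Gamma,\qquad h\,\nabla f\cdot u=yP-xq+w .$$
Along the ray $p+t(\delta s_0/\Omega)u$, the $t$-derivative of $h\nabla f\cdot u$ is $2Pq$ up to a negligible error. The $\kappa$-derivatives of all these errors are negligible too, provided that
$$|\partial_\kappa s|/s_0,\ |\partial_\kappa\zeta|\le2\sqrt\delta,\quad\text{and the other scaled coordinates have }\kappa\text{-derivatives }O(h^{-4}). \tag{4.2}$$

Dropping the errors gives the *model iteration*. Its states satisfy $yP-xq+w=0$, and its change of direction is
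$$P^+=P-h\frac{y-\varepsilon\gamma}{\Gamma},\qquad q^+=q+h\frac{x-\varepsilon\gamma}{\Gamma},\qquad w^+=w-h\frac{\varepsilon\gamma+\mu^2}{\Gamma}. \tag{4.3}$$
If $P^+q^+>0$, its line search ends at $t=h/(2P^+q^+)$, so that
$$x^+=x-\frac h{2q^+},\qquad y^+=y+\frac h{2P^+}. \tag{4.4}$$

We need coordinates that remain regular when $x$ or $y$ is large. Let $\xi=(b,I,P,q,w)$, where
$$b=\frac1{x+y},\qquad I=\frac{Pq}{b^2}+\frac{h(P-q)}{2b}. \tag{4.5}$$
At a model state, $\nu=bx$ equals $(P+wb)/(P+q)$. Put
$$\Delta=b^2\Gamma=\nu^2+(1-\nu)^2+\varepsilon(1-b)^2+\mu^2b^2\ \ge\tfrac12,$$
$$\beta_1=\frac{\nu+\varepsilon(1-b)}{\Delta},\qquad \beta_2=\frac{1-\nu+\varepsilon(1-b)}{\Delta}.$$
Then (4.3) reads
$$P^+=P-hb\beta_2,\qquad q^+=q+hb\beta_1,\qquad w^+=w+hb\,\frac{\varepsilon(1-b)-\mu^2b}{\Delta},$$
and (4.4) gives
$$I^+=\frac{P^+q^+}{b^2}-\frac{h(P^+-q^+)}{2b},\qquad b^+=b+\frac{h(P^+-q^+)}{2I^+},\qquad P^+q^+=I^+bb^+ . \tag{4.6}$$
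(The third identity follows from the first two, even if $b^+=0$.) Consequently
$$I^+-I=\frac{h\Lambda}{b}+h^2\Big(\frac{\beta_1+\beta_2}2-\beta_1\beta_2\Big),\qquad \Lambda=(\beta_1-1)P-(\beta_2-1)q .$$
Let $\Lambda_0$ and $\Delta_0$ be the values of $\Lambda$ and $\Delta$ at $b=0$. Then
$$\Lambda_0=\frac{2Pq(P-q)}{(P+q)^2\Delta_0}.$$
The quotient $(\Lambda-\Lambda_0)/b$ is smooth. In $\Lambda_0/b$ we may replace $Pq/b$ by $Ib-h(P-q)/2$, using (4.5). The model thus takes the form
$$\xi^+=\xi+hV(\xi;h,\mu,\varepsilon), \tag{4.7}$$
where $V$ is smooth for $P+q>0$, $I>0$ and small $h$, and has no singularity at $b=0$.

Let $\xi_1(\kappa)$ be the value of $\xi$ on the given arc, and let $\xi_2,\xi_3,\dots$ be generated by (4.7). By (a), (b) and (3.3),
$$\xi_1(\kappa)=(0,\kappa,1,0,0)+o(1)\qquad\text{in }C^1(J).$$

**Lemma 4.1:** There are an interval $J$ and a constant $C_0$, both absolute, such that the following holds for every sufficiently small fixed $\varepsilon>0$. Given $\rho^*\in[0,2]$, there are an integer $N\asymp1/h$ and an interval $\hat J=[\hat\kappa-h^2,\hat\kappa+h^2]\subset J$ on which, for a constant $c>0$:

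(1) $\xi_1,\dots,\xi_{N+1}$ are bounded in $C^1$ and lie in a fixed compact part of the domain of $V$;

(2) $b_k\ge ch$ for $1\le k\le N$, and $P_kq_k\ge ch^2$ for $2\le k\le N$;

(3) $P_{N+1}(\hat\kappa)=0$, $\ \partial_\kappa P_{N+1}\ge ch$ and $q_{N+1}\ge\frac12$;

(4) the number $\rho=-w_{N+1}(\hat\kappa)/h$ satisfies $|\rho-\rho^*|\le C_0\varepsilon$.

**Proof:** Let $\xi(\tau,\kappa)$ solve $\xi'=V(\xi;0,0,\varepsilon)$ with initial value $(0,\kappa,1,0,0)$.

Suppose first that $\varepsilon=0$. Then $w=0$. While $b>0$, the equations are
$$x'=-\frac1{2q},\quad y'=\frac1{2P},\quad P'=-\frac y{x^2+y^2},\quad q'=\frac x{x^2+y^2},$$
with $xq=yP$ and $I=Pq/b^2$. The solution traverses the hyperbola $xy=\kappa$:
$$(P,q)=(\cos\varphi,\sin\varphi),\quad (x,y)=r(\cos\varphi,\sin\varphi),\quad r=\Big(\frac{\kappa}{\sin\varphi\cos\varphi}\Big)^{1/2},\quad \varphi'=\frac1r .$$
Let $A_\pm=\int_0^{\pi/2}(\sin\varphi\cos\varphi)^{\pm1/2}d\varphi$. Then $b$ leaves $0$ with slope $1/(2\kappa)$ and first returns to $0$ at $\tau=A_-\sqrt\kappa$. At that time $q=1$ and $b_\tau=-1/(2\kappa)$, and hence $b_\kappa>0$. Over this passage,
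$$\int\frac{x+y-1}{x^2+y^2}\,d\tau=2-\frac{A_+}{\sqrt\kappa}. \tag{4.8}$$
Take $J$ centered at $A_+^2/4$ and so short that $b_\tau<0<b_\kappa$ on $J$ times a closed time interval containing all the return times in its interior.

For small $\varepsilon$ these properties persist, with bounds independent of $\varepsilon$. Since $w'=\varepsilon b(1-b)/\Delta$, the $C^1$ norm of $w$ is at most an absolute multiple of $\varepsilon$. Moreover, at the return time, $w/\varepsilon$ tends to (4.8) as $\varepsilon\to0$. It therefore has opposite signs at the two ends of the middle half $J'$ of $J$.

Now fix $\varepsilon$. Gronwall's inequality, applied to (4.7) and its $\kappa$-derivative, gives
$$\xi_{k+1}(\kappa)=\xi(kh,\kappa)+o(1)\qquad\text{in }C^1(J),$$
uniformly over the times considered. This proves (1).

For each $N$ such that $Nh$ is the return time of a point of $J'$, the function $b_{N+1}$ has a unique zero $\kappa_N\in J$. Since $\partial_\kappa b_{N+1}\ge c$, the distance $|\kappa_{N+1}-\kappa_N|$ is at most an absolute multiple of $h$. Successive numbers $w_{N+1}(\kappa_N)$ therefore differ by at most $C_0\varepsilon h$. The first and last of them have opposite signs and stay away from zero as $h\to0$. One of them is thus within $C_0\varepsilon h$ of $-\rho^*h$. Choosing this $N$ and $\hat\kappa=\kappa_N$ proves (4).

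We have $b_1\asymp h$, and $b_{N+1}=O(h^2)$ on $\hat J$. Near the beginning of the passage $b_k$ increases by amounts $\asymp h$. Near the end it decreases by such amounts, and in between it is bounded below. With (4.6) this proves (2). Finally, differentiating $P_{N+1}=I_{N+1}b_Nb_{N+1}/q_{N+1}$ gives (3). ∎

We now fix $\varepsilon$ so small that, for $\rho^*\in[1/(4m),2]$, conclusion (4) implies
$$\frac1{5m}\le\rho\le\frac94,\qquad |B(\Sigma,\rho)-B(\Sigma,\rho^*)|\le\frac{\varepsilon_0}2\quad\text{on }K'. \tag{4.9}$$

**Lemma 4.2:** Starting from the arc with $\kappa\in\hat J$, perform $N-1$ true iterations and one more change of direction. Each line search ends at a nondegenerate first local minimizer. At the end:

(1) $P,q,w$ differ from $P_{N+1},q_{N+1},w_{N+1}$ by terms negligible in $C^1(\hat J)$, and $q=1+o(1)$;

(2) $x,y=O(1/h)$, conditions (4.1) and (4.2) hold, and $s/s_0$ and $\zeta$ have changed by $O(\delta h^{-C})$;

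(3) $|u|^2$ has been multiplied by $1+2h+o(h)$, and $v$ has changed by $-2hWU'(\zeta)+o(h)$.

**Proof:** Assume inductively that, up to the $k$-th state, the true $\xi$ is within $h^4$ of the model $\xi$ in $C^1(\hat J)$, and that (4.1) and (4.2) hold. The formula for $\nu$ is then valid up to an error negligible in $C^1$. Hence $x=\nu/b$ and $y=(1-\nu)/b$ are $O(1/h)$, with derivatives $O(h^{-2})$. The true change of direction obeys (4.3) up to errors negligible in $C^1$.

If $k<N$, then $P^+q^+\ge ch^2/2$. The slope $h\nabla f\cdot u$ starts at $-h$ by (2.2), and has positive derivative for $0\le t\le h^{-2}$. Its first zero is therefore simple, and equals $h/(2P^+q^+)$ up to an error negligible in $C^1$. So the true $\xi$ obeys (4.7) with an error negligible in $C^1$. Since there are $O(1/h)$ steps, Gronwall's inequality shows that its distance from the model is still negligible.

The new $x$ and $y$ have derivatives $O(h^{-3})$. The coordinates $s/s_0$ and $\zeta$ change by $O(\delta h^{-C})$ in $C^1$. Up to negligible errors, $u_\zeta/\Omega$ changes by $-h\mu/\Gamma$ and $|u|^2/\Omega^2$ by $h^2/\Gamma$, where $1/\Gamma=b^2/\Delta$ is bounded in $C^1$. Summing these changes shows that (4.1) and (4.2) persist, which completes the induction.

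At the end $|u|/\Omega=1+o(1)$, while $P$, $u_s/\Omega$ and $u_\zeta/\Omega$ are $o(1)$. Hence $q=1+o(1)$. This proves (1) and (2).

Now sum (4.3) over the $N$ changes of direction. The total change of $w$ is $O(h)$, so $h\sum\gamma/\Gamma=o(1)$. The total change of $q-P$ is $2+o(1)$, so
$$h\sum\frac{1-(1+2\varepsilon)\gamma}{\Gamma}=2+o(1).$$
Thus $h\sum1/\Gamma=2+o(1)$. Since $ms_0^m\Omega\mu=hWU'(\zeta)+o(h)$, this gives (3). ∎

## 5. Crossing an Edge

For a small subinterval of $\hat J$, the next line search runs along a whole edge and ends just short of the next corner. This produces a new arc.

**Lemma 5.1:** Let an arc with $\Sigma\in K'$ and a number $\rho^*\in[1/(4m),2]$ be given. Then there are a second arc, in coordinates rotated by a quarter turn, and a continuous map $\pi:J\to J$, such that $N$ iterations take the state $\pi(\kappa)$ of the first arc to the state $\kappa$ of the second. All the line searches end at nondegenerate first local minimizers, all the steps have length $O(s_0)$, and $X,Y,Z=O(s_0)$ throughout. With $\rho$ as in Lemma 4.1, the data of the second arc satisfy
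$$\Sigma^+=\Sigma+2hB(\Sigma,\rho)+o(h),\qquad \log s_0^+=\log s_0-2h\rho+o(h). \tag{5.1}$$

**Proof:** Let $(p,u)$ be the point and direction obtained in Lemma 4.2, and put $\omega=-P/(h\delta)$. By Lemmas 4.1(3) and 4.2(1), $\omega$ is a $C^1$ coordinate ranging over $[-2,2]$ on a subinterval of $\hat J$, with $d\kappa/d\omega=O(\delta)$. All scaled coordinates of $(p,u)$ thus have $\omega$-derivatives $O(\delta h^{-C})$.

On this subinterval $w=-\rho h+o(h)$. The equation $\nabla f(p)\cdot u=-1$ then gives $x=h(1-\rho+o(1))$. At the point $p+(1+t)(s_0/\Omega)u$, where $-1\le t\le\frac32$, we therefore have
$$\frac s{s_0}=1-(1+t)\rho h+o(h),\qquad \zeta=\zeta_0+(1+t)hv+o(h), \tag{5.2}$$
$$-\frac Y{s_0}=t+o(1),\qquad \frac{s-X}{s_0}=h\delta\,\big(1-\rho+\omega(1+t)+o(1)\big).$$
These expressions are affine in $t$, and the estimates may be differentiated once in $\omega$.

Along the line, $\nabla f\cdot u=(\Omega/s_0)\,\partial_tf$. The term $F$ contributes $-\rho+o(1)$. In the second term of $f_0$ we use $a(X/s)=(1-X/s)+O((1-X/s)^2)$ and the identity $\Omega s_0^{2D-1}h\delta=1$. The result is
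$$-\nabla f\cdot u=\Phi(t,\omega)+o(1)\qquad\text{in }C^1 . \tag{5.3}$$

Hence the map $(t,\omega)\mapsto\big(-\nabla f\cdot u,\ (s+Y)/s_0\big)$ is $C^1$-close to $(\Phi,1-t)$. By Lemma 3.1, the latter map has a nonsingular zero at $(1,\rho-\frac12)$. By the inverse function theorem, the equations
$$\nabla f\cdot u=0,\qquad (s+Y)/s_0=\sigma$$
have a $C^1$ solution $(t,\omega)$ with bounded derivative, for $\sigma$ in a fixed neighborhood of $0$. When $\sigma=o(1)$, this solution is $(1,\rho-\frac12)+o(1)$. Lemma 3.1 and (5.3) then show that it is the first zero of the slope on the ray, and that it is a nondegenerate minimizer.

Take the new reference values from the solution with $\sigma=0$, and set $\sigma=2\kappa\delta^+s_0^+/(h^+s_0)$ for $\kappa\in J$. Both $\sigma$ and $d\sigma/d\kappa$ are $O(\delta/h)$. Now apply the quarter turn, which preserves $f_0$ and condition (3.2). The new scaled coordinates satisfy
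$$x=2\kappa/h^+,\quad y=O(h),\quad P=1+o(1),\quad q=O(h\delta),\quad w=-\rho h^++o(h).$$
Every quantity listed in (b) is $O(\delta h^{-C})$, which is less than $\sqrt{\delta^+}$. So we have an arc. Finally, (5.1) follows from Lemma 4.2 and from (5.2) with $t=1+o(1)$. ∎

## 6. Proof of Theorem 2.2

*A non-convergent orbit.* Suppose that an arc with $\Sigma\in K$ and sufficiently small $s_0$ is given. Take the function $\rho^*$ of Lemma 3.2. Apply Lemma 5.1 repeatedly, using $\tau_j=2h_j$ and the target $\rho^*(\tau_0+\dots+\tau_{j-1})$ at the $j$-th arc. By (4.9) and (5.1), inequality (3.1) holds and $s_0$ decreases. The slow variables therefore stay in $K'$, and the process can be continued.

By (5.1), $\log s_0$ decreases at a rate between $1/(6m)$ and $3$ with respect to $\sum\tau_j$. Since $h\asymp s_0^{3/2}$, the sum reaches $T$ after finitely many applications. At that point $\Sigma\in K$ again, and $\zeta$ has been above $\frac12$ and below $-\frac12$. We repeat the procedure indefinitely. As each $T$ is at least $\varepsilon_0$, we have $s_0\to0$.

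The sets $\pi_0\circ\dots\circ\pi_j(J)$ are nested, compact and non-empty. A point of their intersection gives a state of the first arc whose orbit meets every later arc. Along this orbit $X$, $Y$, $Z$ and the steps tend to zero, $\zeta$ is bounded, and
$$\limsup\zeta\ge\tfrac12,\qquad \liminf\zeta\le-\tfrac12 .$$
A bounded sequence whose steps tend to zero has a connected set of accumulation points (Ostrowski [12]). That set is therefore a segment of the $\zeta$-axis of length at least $1$, and $\nabla f$ vanishes on it.

*The first iteration.* It remains to choose $R$ so that steepest descent steps reach such an arc. The required bound on $s_0$ does not depend on $R$, so we may fix a small $s_0$ first.

Begin with $R=0$. Choose an interior point of $K$ as the value of $\Sigma$, and choose a constant vector $u$ consistent with it, having $|u|=\Omega$, $P>0$, $q=0$ and $w=-h$. Put $s=s_0$, $\zeta=\zeta_0$ and $x=2\kappa/h$, for $\kappa$ in a slightly larger interval than $J$. Since $s$ and $\zeta$ have exactly their reference values, the errors at the beginning of Section 4 are $O(\delta h^{-C})$. The equation $\nabla f_0\cdot u=0$ thus has a solution $y=h/P+O(\delta h^{-C})$ in $C^1$. This defines an arc $(p(\kappa),u)$.

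Consider the segments $p(\kappa)+(t-1)(s_0/\Omega)u$ for $-4\le t\le1$. The calculation leading to (5.3) gives
$$-\nabla f_0\cdot u=1+a'(t)+o(1)\qquad\text{in }C^1 .$$
The left side vanishes at $t=1$. Since $a$ is concave and $a''(1)<0$, it is positive for $t<1$ and its zero is simple. The initial points of the segments, at $t=-4$, lie outside $\mathcal D$.

Choose a smooth function $0\le\chi\le1$ with compact support in $\{s>0,\ X<-2s\}$, equal to $1$ near the initial points and non-increasing along the segments. Let $L$ be an affine function with gradient $-u/|u|^2$ that exceeds $f_0$ on the support of $\chi$. Put $f_1=f_0+\chi(L-f_0)$. Then
$$\nabla f_1\cdot u=(1-\chi)\nabla f_0\cdot u-\chi+(L-f_0)\nabla\chi\cdot u$$
is negative on the segments for $t<1$. At the initial points, $-\nabla f_1/|\nabla f_1|^2=u$. So the first iteration for $f_1$ takes the initial points to the arc.

The terminal zeros are simple and the inequalities in (a) and (b) are strict. Hence, for any function sufficiently $C^3$-close to $f_1$ near the segments, the first iteration again produces an arc with $\Sigma\in K$, after reparametrization by $x$.

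By the Weierstrass theorem, choose a polynomial $R_1$ that approximates $\chi(L-f_0)/s^{4m+3}$ in $C^3$ on a ball containing $\mathcal D$ and the segments. The polynomial $f_0+s^{4m+3}R_1$ vanishes on the $\zeta$-axis. For a large integer $j$, its absolute value is therefore at most a constant times $\sqrt Q$, where
$$Q=(X^2+Y^2+Z^2)(1+|p|^2)^j .$$
Put $R=s^{4m+3}R_1+\theta Q^{4m}$ with $\theta>0$. Then $f=f_0+R$ is bounded below. If the approximation is good enough and $\theta$ is small enough, then (3.2) holds and $f$ is sufficiently close to $f_1$. The first part of the proof now selects $p_0$ among the initial points. ∎

It should be noted that the function values converge rapidly in this example. Each corner takes $N\asymp1/h$ iterations, and each edge increases $s^{-3}$ by an amount $\asymp1/h$. Thus $k\asymp s^{-3}$ and $f(p_k)\asymp s^m\asymp k^{-m/3}$, where $m$ may be taken arbitrarily large. Theorem 2.2 extends to every dimension above four by adding squares of new variables that start at zero. It also applies to the method of Dai and Yuan [6], which coincides with the Fletcher-Reeves method when line searches are exact.

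## APPENDIX

**Proof of Lemma 3.1:** We use a kernel of Jackson type. With $t=\cos\theta$, let
$$k(t)=c_l\Big(\frac{\sin l\theta}{\sin\theta}\Big)^6,\qquad \int_0^1k(t)\,dt=1 .$$
This is an even non-negative polynomial of degree $6l-6$. Define $a$ by $a''=-k$ and $a'(0)=a(1)=0$. On $[0,1]$ put $M(t)=\int_t^1k=1+a'(t)$.

For $0<\theta\le\pi/2$ we have $|\sin l\theta/\sin\theta|\le\min(l,\pi/(2\theta))$. For $\theta\le1/l$ the same quotient is at least $l/2$. It follows that $c_l\asymp l^{-4}$ as $l\to\infty$, and that
$$a(0)=\int_0^1(1-t)k(t)\,dt=O(l^{-2}),\qquad M(t)\ge c\min\big(l^2(1-t),1\big).$$
Since $0\le a(t)\le\min(1-t,a(0))$, we obtain $a\le\eta M$ on $[0,1]$ with $\eta=O(l^{-2})$. For large $l$, therefore, $\eta<1/(5m)$.

At $\omega=\rho-\frac12$,
$$\Phi=\rho(1+a+ta')+\tfrac12\big((1-t)a'-a\big).$$
On $[-1,0]$ we have $0\le a'\le1$ and $0\le a\le\eta$, so
$$\Phi\ge\rho(1-a')+\tfrac12a'-\tfrac12\eta\ge\min(\rho,\tfrac12)-\tfrac12\eta>0 .$$
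On $[0,1]$ concavity gives $(1-t)|a'|\le a$, so
$$\Phi\ge\rho M-a\ge(\rho-\eta)M .$$
At $t=1$, direct substitution gives $\Phi=0$ and $\Phi_\omega=-2$. The last inequality then gives $\Phi_t\le-(\rho-\eta)k(1)<0$. ∎

**Proof of Lemma 3.2:** Consider the differential equation $d\Sigma/dt=B(\Sigma,\rho)$. Put $\lambda=\sqrt W$, $\eta=v/\lambda$ and $E=U(\zeta)+\eta^2/2$, and change time by $d\sigma=\lambda\,dt$. Then
$$\frac{d\zeta}{d\sigma}=\eta,\qquad \frac{d\eta}{d\sigma}=-U'(\zeta)+\frac{(\rho-1)\eta}{2\lambda},$$
$$\frac{dE}{d\sigma}=\frac{(\rho-1)\eta^2}{2\lambda},\qquad \frac{d\lambda}{d\sigma}=\frac{1-(2m+1)\rho}{2}.$$
If the terms in $1/\lambda$ are omitted, each $E\in(-\frac12,0)$ gives a closed orbit $\eta^2=(1-\zeta^2)^2+2E$ in $|\zeta|<1$. As $E\to0$, this orbit extends beyond $\zeta=\pm\frac12$ and its period tends to infinity, while the time it spends in $|\zeta|\le\frac12$ stays bounded.

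For $E$ near $0$, the pair
$$\Big(\oint(\rho-1)\eta^2\,d\sigma,\ \ \oint\big(1-(2m+1)\rho\big)\,d\sigma\Big)$$
can be given any combination of signs. The constant controls $\rho=1/(4m)$, $\ \rho=\frac12$ and $\rho=2$ give $(-,+)$, $(-,-)$ and $(+,-)$, respectively. To obtain $(+,+)$, take $\rho=2$ while $|\zeta|\le\frac12$ and $\rho=1/(4m)$ otherwise. The first integral is then positive because $\eta^2d\sigma=|\eta|\,|d\zeta|$ and $|\eta|$ decreases with $|\zeta|$. The second is positive because the period is long.

Fix an interval $[E_1,E_2]$ of such energies, and let
$$K=\{|\zeta|<1,\ E_1\le E\le E_2,\ \lambda_0\le\lambda\le2\lambda_0\}.$$
From a point of $K$, follow the full equation for one period of the closed orbit, using one of the four controls as a function of $\sigma$. As $\lambda_0\to\infty$, the path of $(\zeta,\eta)$ approaches the closed orbit uniformly. The change in $E$ is $(2\lambda)^{-1}$ times the first integral, plus $o(1/\lambda)$. The change in $\lambda$ is half the second integral.

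Choose the signs so that $E$ and $\lambda$ move toward the midpoints of their intervals. For large $\lambda_0$, the path then stays in $\{|\zeta|<1,\ W>0\}$, passes beyond both $\zeta=\frac12$ and $\zeta=-\frac12$, and ends in the interior of $K$.

In the original time this control is a step function. By Gronwall's inequality, the same conclusions hold for all nearby initial points and for all sequences satisfying (3.1) with sufficiently small $\varepsilon_0$. Finitely many such neighborhoods cover $K$, and they provide a common $\varepsilon_0$ and a compact set $K'$. ∎
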